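# The Price of Feature Excitation: Matching Regret Bounds in the Linear Setting of POLITEX

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for POLITEX with linear features does not require linear value functions. It requires uniform mixing with constant $\kappa$ and feature excitation at level $\sigma$. It then charges $2\varepsilon_0T$, where $\varepsilon_0$ is the error of the projected Bellman solutions on the states of the reference policy. We determine the best possible remaining term when $\varepsilon_0$ is taken over all Boltzmann policies, excitation is measured by the feature covariance, and the weights have norm at most $\kappa$. If $\kappa$, $1/\sigma$ and $T$ exceed polylogarithmic thresholds, every algorithm has expected regret $\widetilde\Omega(\min\{T,\kappa^2\sqrt{T/\sigma}\})$ on some MDP with two actions, polylogarithmically many features, and $\varepsilon_0=0$. POLITEX with a modified temporal difference critic matches this rate. Hence no exploration method can remove the excitation assumption from this guarantee. The $\kappa^{3/2}$ dependence known for linear value functions also cannot be extended to it.

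## 1. Introduction

We consider online learning in average-cost Markov decision processes (MDPs) with linear function approximation. For this problem, Abbasi-Yadkori et al. (2019a) analyzed POLITEX with least-squares policy evaluation (LSPE). Their Theorem 5.2 bounds the regret by $2\varepsilon_0T$ plus a term of order $\kappa\sigma^{-3}d^{1/2}T^{3/4}$, up to further problem-dependent constants.

The theorem asks little of the approximation. The fixed point of LSPE must be accurate where the reference policy goes, and may be wrong elsewhere. In return, every policy must excite every feature direction. The authors regard this condition as restrictive, and it is known to be avoidable in episodic problems where all value functions are linear. This suggests a question: *Is the excitation condition needed only because POLITEX does not explore, and what is the best regret attainable with this notion of approximation error?*

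We show that every algorithm needs the condition. For weights of norm at most $\kappa$ and excitation measured by the covariance, the optimal excess over $2\varepsilon_0T$ is

$$\widetilde\Theta\Big(\min\Big\{T,\ \kappa^2\sqrt{T/\sigma}\Big\}\Big),$$

provided that $\kappa$, $1/\sigma$ and $T$ are at least polylogarithmic in $\kappa T/\sigma$. The lower bound (Theorem 4.1) applies to arbitrary history-dependent algorithms. In its instances, the projected Bellman solution of *every* Boltzmann policy is exact on the states of an optimal policy. The upper bound (Theorem 5.2) keeps the POLITEX update and changes only the critic.

### 1.1. Related work

**Improvements of POLITEX:** Hao et al. (2021) obtain $T^{2/3}$ regret using a sup-norm error bound and a distribution mismatch coefficient. When every $Q_\pi$ is linear on the whole state-action space, Wei et al. (2021) obtain expected regret $\widetilde O(\sigma^{-1}\sqrt{\kappa^3T})$, and Lazić et al. (2021) obtain $\sqrt T$ regret with high probability. Our upper bound does not assume this linearity. Abbasi-Yadkori et al. (2019b) require excitation for just one known policy.

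**Exploration with linear features:** The quantity $\varepsilon_0$ is an analogue of the transfer error of Agarwal et al. (2021). Agarwal et al. (2020) explore without an excitation assumption, but their transfer error concerns regressions on the algorithm's own policy covers. Weisz et al. (2023) need no excitation in episodic problems where every $Q_\pi$ is linear. We show that accuracy of the on-policy fixed points does not permit such a result.

**Lower bounds:** The average-reward lower bounds of Jaksch et al. (2010) and Wu et al. (2022) grow as the square root of the diameter and do not involve excitation. Zanette et al. (2020) show that an explorability parameter is unavoidable in a reward-free setting, under a condition they call implicit regularity. Exponential lower bounds are known under positive misspecification (Du et al., 2020) and when only $Q^*$ is linear (Weisz et al., 2021; Wang et al., 2021). From the last two papers we take the idea that informative states become geometrically rarer unless a hidden action is found. The new difficulty here is to make the projected Bellman solutions of all Boltzmann policies correct without revealing that action.

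**Value function estimation:** Mou et al. (2021) give instance-dependent upper and lower bounds for estimating a projected fixed point from Markov data. Our critic uses the Dirichlet form view of temporal differences (Ollivier, 2018; Liu & Olshevsky, 2021) and subsampling (Nagaraj et al., 2020). It centers the costs with a second independent sample, in the spirit of Tian et al. (2026).

## 2. Problem definition and background

### 2.1. Definitions and notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{osc}f=\max f-\min f$. The letters $c_0,c_1,C,C_0$ denote universal positive constants.

### 2.2. Problem definition

An MDP has a finite state space $\mathcal X$, $A\ge2$ actions, costs $c(x,a)\in[0,1]$ and a transition kernel. The learner knows $\mathcal X$ and a feature map $\psi(x,a)\in\mathbb R^d$ with $\|\psi(x,a)\|\le1$. It observes the states and costs along one trajectory. Its regret is

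$$\mathfrak R_T=\sum_{t=1}^Tc(x_t,a_t)-\sum_{t=1}^Tc(x_t^*,a_t^*),$$

where the starred trajectory follows a reference policy $\pi^*$ from the same initial state.

For a stationary policy $\pi$, let $H_\pi$ be its kernel on state-action pairs. Let $\mu_\pi$ and $\nu_\pi$ be its stationary laws on states and pairs, and let $\lambda_\pi=\nu_\pi^\top c$. We abbreviate $\mu^*=\mu_{\pi^*}$ and $\nu^*=\nu_{\pi^*}$.

**Assumption B1 *(Uniform mixing)*** For some $\kappa\ge1$, every policy $\pi$ and distribution $\nu'$ satisfy $\|(\nu_\pi-\nu')^\top H_\pi\|_1\le e^{-1/\kappa}\|\nu_\pi-\nu'\|_1$.

**Assumption B2 *(Excitation)*** Every policy $\pi$ satisfies $\operatorname{Cov}_{\nu_\pi}(\psi)\succeq\sigma I$, where $\sigma>0$.

B1 is Assumption A2 of Abbasi-Yadkori et al. (2019a). It implies that the MDP is unichain, and it allows transient states. B2 implies their A3 and A4, the latter of which uses the uncentered second moment. Their bound also depends on a contraction factor $\alpha<1$. Appendix A shows that B1 and B2 give $\alpha<1$, and that A4 with $\alpha<1$ gives B2 at level $(1-\alpha)\sigma/2$.

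### 2.3. Value functions

The function $Q_\pi$ solves $Q_\pi=c-\lambda_\pi\mathbf 1+H_\pi Q_\pi$ with $\nu_\pi^\top Q_\pi=0$. We write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$ and $V_\pi(x)=Q_\pi(x,\pi)$.

Let $(Z,Z')$ be consecutive pairs of the stationary chain, with features $\psi,\psi'$. The projected Bellman solution $\widetilde Q_\pi=\psi^\top\widetilde w_\pi$ is defined by

$$\mathbf E\big[\psi\,\big(c(Z)-\lambda_\pi+\widetilde Q_\pi(Z')-\widetilde Q_\pi(Z)\big)\big]=0.\tag{1}$$

The matrix of this linear system is $M_\pi=\mathbf E[\psi(\psi-\psi')^\top]$. The following standard estimate, proved in Appendix A, shows that the solution is unique.

**Lemma 2.1.** *Under B1 and B2, for all $u\in\mathbb R^d$,*

$$\mathcal E(u):=u^\top M_\pi u=\tfrac12\mathbf E\big[(u^\top(\psi'-\psi))^2\big]\ \ge\ \frac{\operatorname{Var}(u^\top\psi)}{3\kappa}\ \ge\ \frac{\sigma\|u\|^2}{3\kappa}.$$

The Boltzmann policies are $\pi_\theta(a|x)\propto\exp(-\theta^\top\psi(x,a))$ for $\theta\in\mathbb R^d$. They include all policies that POLITEX can generate from these features. Define

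$$\varepsilon_0=\sup_\theta\max\Big\{\|Q_{\pi_\theta}-\widetilde Q_{\pi_\theta}\|_{L^1(\nu^*)},\ \|Q_{\pi_\theta}-\widetilde Q_{\pi_\theta}\|_{L^1(\mu^*\otimes\pi_\theta)}\Big\}.$$

**Assumption B3 *(Bounded weights)*** $\|\widetilde w_{\pi_\theta}\|\le W$ for all $\theta$.

The analysis of LSPE uses such a bound too. True value functions can be of order $\kappa$, so our main case is $W=\kappa$.

## 3. The hard instances

Each instance contains a combination lock with key $z\in\{\pm1\}^n$. Opening the lock is the only way to lower the expected cost.

A failed attempt leads to a test that asks for the key again, block by block. Each incorrect block ends the test with probability $1/2$. A closing stage then adds a correction to equation (1), which makes its solution exact on the lock.

Unless the learner guesses a whole block, the correction is nonzero only in the rare cycles where the test runs to its end. In those cycles it is encoded as a slight bias in the direction of a rotation of the features. A bias $x$ changes (1) by about $xW\sqrt\kappa$ per rotation stage, but reveals only about $x^2$ nats.

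### 3.1. Parameters

Fix integers $T,L$ and reals $\kappa,\sigma,W$ with

$$L\ge\log_2\frac{\kappa T}{\sigma},\qquad \min\{\kappa,T\}\ge10L^2,\qquad 0<\sigma\le2^{-14}L^{-4},\qquad 1\le W\le\kappa.\tag{2}$$

Let $m$ be the largest integer for which $\iota:=2^{1-m}$ satisfies $\iota\kappa\ge2^{13}L^4\sigma$. Then $2\le m\le L$ and

$$2^{13}L^4\sigma\le\iota\kappa\le2^{14}L^4\sigma\le1.\tag{3}$$

The key has $n=mL\le L^2$ positions, divided into $m$ consecutive *blocks* of length $L$. Set

$$N=5n,\qquad\beta=1-\tfrac1N,\qquad\rho=\tfrac12\beta^{N+1},\qquad\gamma=1-\tfrac1\kappa,\qquad\omega=\frac{2\pi}{\lceil2\pi\sqrt\kappa\,\rceil},$$

$$B=\frac W8,\qquad\zeta=\frac{\kappa(1-\gamma\cos\omega)}2,\qquad\Lambda=\frac{\kappa\gamma B\sin\omega}{2},\qquad D=\frac{c_1W}{L^4}\min\Big\{\frac1\kappa,\frac{\kappa}{\sqrt{\sigma T}}\Big\},$$

where $c_1$ is sufficiently small. We have $\rho\ge1/8$. Since $1/(2\sqrt\kappa)\le\omega\le1/\sqrt\kappa$, we also have $\zeta\in[1/2,3/4]$ and $\Lambda\ge W\sqrt\kappa/128$.

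### 3.2. Dynamics and costs

The actions are $\pm1$, and the costs are $c=\frac12+r$. We first specify a feature vector $\phi$ with coordinates in $\mathcal K\cup\{\star\}$, where $\mathcal K=[n]\times\{\pm1\}$. Its basis vectors are denoted $e_k$. A state is *blank* if $\phi=0$ and $r=0$ there. Actions have an effect only at the live slots and question slots defined below.

**Timing.** The process runs in cycles that start at a blank *hub*. From the hub it moves to slot $1$ with probability $\beta$. Otherwise it stays, and a new cycle starts. From slot $t\in[N+1]$ it moves

- to slot $\min\{t+1,N+1\}$ with probability $\beta$;
- to the hub with probability $1/(2N)$;
- to the *closing stage* with probability $1/(2N)$.

On entering slot $n+1$ or the closing stage, whichever happens first, it tosses fair coins $\xi_1,\dots,\xi_{m-1}\in\{0,1\}$. The cycle is *long* if all the coins equal one, which has probability $\iota$, and *short* otherwise. A short closing stage returns to the hub after one step. A long one returns with probability $1/\kappa$ after each step. None of this timing depends on the actions or the key.

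**Lock (slots $1,\dots,n$).** Slot $j$ is *live* if $j\le L$, or if all earlier slots were live and their actions agreed with the key. Otherwise it is blank. At a live slot, $\phi(x,a)=e_{j,a}$, and the action is recorded as $a_j$. The lock *opens* if all $n$ slots are live and all $n$ actions agree with $z$. In that case $r=-D$ at slot $n$. In all other cases, $r=0$ in the slots.

**Test (slots $n+1,\dots,N$).** If the lock opened, these slots are blank. Otherwise some blocks are *asked*. For each position $j$ in an asked block, slots $n+4j-2$ and $n+4j$ are *question slots*, with

$$\phi(x,a)=\tfrac a2(e_{j,+1}-e_{j,-1}).$$

The two actions are recorded as $y_j$ and $y'_j$. All other test slots, and slot $N+1$, are blank. Block $1$ is asked. Block $h+1$ is asked if block $h$ is asked and either $\xi_h=1$ or $y$ agrees with $z$ throughout block $h$.

**Corrections.** For $k=(j,a)\in\mathcal K$, we define the following functions of a finished test. Let $q_j=1/2$ if $j$ is outside the last block and $y_t\ne z_t$ for some $t\le j$ in the block of $j$. Let $q_j=1$ otherwise. Put

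$$G_j=-\frac{D\beta^{n-j}}{q_j}\,\mathbb I\{\text{all blocks are asked, and }y_t=z_t\text{ for all }t>j\},$$

$$G'_k=-D\beta^{n-j}\,\mathbb I\{a=z_j,\text{ and }y'_t=z_t\text{ for all }t>j\},$$

$$\chi_k=\begin{cases}\mathbb I\{a_j=a\ne z_j\}&j<L,\\-\mathbb I\{a_j=a=z_j,\ (a_1,\dots,a_L)\ne(z_1,\dots,z_L)\}&j=L,\\0&j>L.\end{cases}$$

With $b_j=(\beta^{n+4j-2}+\beta^{n+4j})/4$, the correction is

$$Y_k=\Big(\zeta\,\mathbb I\{a=z_j\}+\frac{2n}\rho\big(b_jaz_j-\beta^j\chi_k\big)\Big)G_j.\tag{4}$$

It satisfies $|Y_k|\le50nD\le1/4$.

**Closing stage.** If this stage is entered from a slot $t\le N$, it is blank. Suppose that it is entered from slot $N+1$.

If the lock opened, a short closing stage is blank. A long one draws $k$ uniformly from $\{(j,-z_j):j\in[n]\}\cup\{\star\}$, together with a fair sign $s$. Throughout the stage, $\phi=se_k$ and $r=s\,\mathbb I\{k=\star\}B/\kappa$. We call this *calibration*.

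If the lock did not open, draw $k=(j,a)$ uniformly from $\mathcal K$. If position $j$ was not asked, the stage is blank. Otherwise it is *active*, and there are two cases.

- In a short cycle, draw a fair sign $s$ and set $\phi=s\sqrt\zeta\,e_k$ and $r=sY_k/\sqrt\zeta$.
- In a long cycle, independently draw an angle $\vartheta$, uniform on the multiples of $\omega$ modulo $2\pi$, and signs $s,s'$ with
$$\mathbf E s=\frac{Y_k}\Lambda,\qquad\mathbf E s'=\frac{8Y_kG'_k}{\kappa B}.$$
At each step set
$$\phi=e_k\cos\vartheta+e_\star\sin\vartheta,\qquad r=\Big(\frac{2\zeta B}\kappa+\frac{s'}4\Big)\sin\vartheta,$$
and then advance $\vartheta$ by $s\omega$.

All costs lie in $[0,1]$, and

$$|\mathbf Es|,\ |\mathbf Es'|\ \le\ \frac{6400\,nD}{W\sqrt\kappa}\ \le\ \frac12.\tag{5}$$

A state is the record of the current cycle. It holds the slot or stage, the recorded actions, the coins, the flags live, opened and asked, and the closing variables. We take $\mathcal X$ to be the finite set of all such records, whether or not they are reachable under a given key. Thus $\mathcal X$ and $\phi$ do not depend on $z$. Call the resulting MDP $\mathcal M_z$, and start it at the hub.

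### 3.3. Features

One more feature accounts for the average cost. Let $\ell(x)$ be the expected time to reach the hub from $x$. Its values are as follows.

| State | $\ell$ |
|---|---|
| hub | $0$ |
| slots $1,\dots,n$ | $N+(1-\iota+\iota\kappa)/2$ |
| later slots, short or long cycle | $N+1/2$ or $N+\kappa/2$ |
| closing stage, short or long cycle | $1$ or $\kappa$ |

In particular $0\le\ell\le\kappa$. The mean cycle length is $\bar\ell=1+\beta\ell(\text{slot }1)\in[N,2N]$. The stationary mean $\mu_\pi^\top\ell$ depends on neither $\pi$ nor $z$. Define

$$g=\ell-\mu_\pi^\top\ell+n,\qquad\psi=\tfrac12\Big(\phi,\ \frac g{2\kappa}\Big).$$

Then $\|\psi\|\le1$ and $d=2n+2$, and $\psi$ is the same for all keys.

## 4. The regret lower bound

**Theorem 4.1.** *Assume (2). There are a finite state space with two actions, an initial state, and a feature map of dimension $d\le2L^2+2$ with the following property. For every algorithm, there is an MDP that satisfies B1–B3, has $\varepsilon_0=0$ relative to an optimal policy $\pi^*$, and on which*

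$$\mathbf E\,\mathfrak R_T\ \ge\ \frac{c_0}{L^6}\min\Big\{\frac{WT}\kappa,\ \kappa W\sqrt{\frac T\sigma}\Big\}.$$

Every step of a closing stage has $\mathbf Er=0$ given the history before that stage, because of the fair sign or the uniform angle. Thus only openings affect the expected cost, and a policy $\pi^*$ that plays $z_j$ at slot $j$ is optimal. The next two lemmas verify the hypotheses of the theorem. They are proved in Appendices B and C.

**Lemma 4.2.** *Each $\mathcal M_z$ satisfies B1 and B2.*

**Lemma 4.3.** *In each $\mathcal M_z$ and for each $\theta$, we have $\|\widetilde w_{\pi_\theta}\|\le W$. Moreover, $\widetilde Q_{\pi_\theta}(x,a)=Q_{\pi_\theta}(x,a)$ for both actions whenever $\mu^*(x)>0$.*

*Proof of Theorem 4.1.* Fix an algorithm. Let $\mathcal B_z$ be the event that it enters a whole block correctly within $T$ steps. This means that in some cycle, either $(a_1,\dots,a_L)=(z_1,\dots,z_L)$, or $y$ agrees with $z$ throughout an asked block.

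Let $\mathcal M'_z$ be the variant of $\mathcal M_z$ that treats every block as incorrect. In this variant, lock slots after $L$ are blank, the lock never opens, and the coins alone determine which blocks are asked. The two environments behave identically until $\mathcal B_z$ occurs, so they give $\mathcal B_z$ the same probability.

In a short cycle of $\mathcal M'_z$ the last block is not asked, so every $Y_k$ is zero. Hence $z$ affects the observations in $\mathcal M'_z$ only through the means of $s,s'$ in active long closing stages. Making these signs fair gives an environment $\mathcal M_0$ whose observations do not depend on $z$.

Let $\mathbf P_0$ and $\mathbf P'_z$ be the laws of the first $T$ steps. For $|x|\le1/2$, the divergence of a fair sign from a sign of mean $x$ is $-\frac12\log(1-x^2)\le x^2$. The expected number of long cycles is at most $T\iota$. By the chain rule, (3) and (5),

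$$\operatorname{KL}(\mathbf P_0\,\|\,\mathbf P'_z)\le2T\iota\,\frac{(6400\,nD)^2}{W^2\kappa}\le2^{15}\,6400^2\,\frac{TL^8\sigma D^2}{W^2\kappa^2}\le2^{15}\,6400^2c_1^2.$$

For small enough $c_1$, Pinsker's inequality bounds the total variation distance by $1/100$.

Now draw $z$ uniformly. Under $\mathbf P_0$ it is independent of the trajectory, which contains at most $T$ completed blocks. So the average of $\mathbf P_0(\mathcal B_z)$ is at most $T2^{-L}\le1/100$. Therefore some key $z$ has $\mathbf P(\mathcal B_z)\le1/50$ in $\mathcal M_z$. Fix this key.

Let $O\le T/n$ be the number of visits to slot $n$. Its law is the same for every algorithm. By Wald's identity, the expected number of cycles started by time $T-n$ is at least $(T-n)/\bar\ell$. Each reaches slot $n$ with probability $\beta^n\ge4/5$. Since $T\ge2n$ and $\bar\ell\le10n$, we get $\mathbf EO\ge T/(25n)$.

The policy $\pi^*$ opens the lock at every visit to slot $n$. Outside $\mathcal B_z$, the learner never opens it. Hence

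$$\mathbf E\,\mathfrak R_T\ge D\Big(\mathbf EO-\frac Tn\mathbf P(\mathcal B_z)\Big)\ge\frac{DT}{50n}.$$

Substituting $D$ and using $n\le L^2$ completes the proof. □

Taking $L=\lceil3\log_2T\rceil$, $W=\kappa=10L^2$ and $\sigma=1/T$ gives the following consequence.

**Corollary 4.4.** *For all sufficiently large $T$, every algorithm has expected regret $\Omega(T/\log^6T)$ on some two-action MDP satisfying B1–B3 with $\varepsilon_0=0$, $\sigma=1/T$ and $d,\kappa,W=O(\log^2T)$. In particular, for no $a>0$ can an algorithm guarantee regret $\operatorname{poly}(d,\kappa,W,\log(1/\sigma))\,T^{1-a}$ under B1–B3 with $\varepsilon_0=0$.*

## 5. POLITEX with a nearly unbiased critic

### 5.1. The critic

Fix a Boltzmann policy $\pi$. Let $(Z,Z')$ be a stationary transition, and let $Z''\sim\nu_\pi$ be independent of it, with feature vector $\psi''$. Since $\mathbf E[\psi\psi^\top]=\mathbf E[\psi'\psi'^\top]$, we have

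$$M_\pi=\mathbf E[(\psi'-\psi)\psi'^\top],\qquad\mathbf E[\psi(c(Z)-\lambda_\pi)]=\mathbf E[(\psi-\psi'')c(Z)].$$

Given $K$ such triples, the critic starts from $w_0=0$ and computes

$$w_k=w_{k-1}+\eta'\big[(\psi_k-\psi''_k)\,c(Z_k)-(\psi'_k-\psi_k)\,\psi_k'^\top w_{k-1}\big].\tag{6}$$

The feature difference is on the left of the second term. As a result, the noise in a direction $u$ is controlled by $\mathcal E(u)$, which also governs the contraction in that direction.

For $T\ge3$, set

$$p=2\log(AT),\qquad\eta'=(30C_0p)^{-2},\qquad K=\Big\lceil\frac{6\kappa\log T}{\eta'\sigma}\Big\rceil,\qquad\Gamma=4W+\sqrt\kappa,$$

where $C_0\ge1$ is the constant of Theorem D.1. The following lemma is proved in Appendix D.

**Lemma 5.1.** *Assume B1–B3 and $K\le T$. If the triples are independent with the law above, then $\|\mathbf Ew_K-\widetilde w_\pi\|\le W/T$. Moreover, $(\mathbf E|v^\top w_K|^p)^{1/p}\le\Gamma$ whenever $\|v\|\le1$.*

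### 5.2. The regret

Let $b=\lceil3\kappa\log T\rceil+1$, $\tau=K(2b+1)$ and $E=\lfloor T/\tau\rfloor$.

> **Algorithm 1** POLITEX with critic (6)
>
> **Input:** $T,\kappa,\sigma,W$. If $E=0$, act arbitrarily.
>
> Set $\theta_1=0$ and $\eta=\Gamma^{-1}\sqrt{\log(A)/E}$.
>
> **for** $i=1,\dots,E$ **do**
> 1. Run $\pi_i=\pi_{\theta_i}$ for $K$ segments of $2b+1$ steps.
> 2. In each segment, take the pairs at steps $b$, $b+1$ and $2b+1$ as $(Z,Z',Z'')$.
> 3. Compute $\widehat w_i=w_K$ by (6), and set $\theta_{i+1}=\theta_i+\eta\widehat w_i$.
>
> Act arbitrarily in any remaining steps.

**Theorem 5.2.** *Under B1–B3, for every stationary reference policy and every $T\ge3$, Algorithm 1 satisfies*

$$\mathbf E\,\mathfrak R_T\le2\varepsilon_0T+C\kappa(W+\sqrt\kappa)\sqrt{T/\sigma}\,\log^3(AT).$$

*Proof.* We have $\kappa^2/\sigma\le\tau=O(\kappa^2\sigma^{-1}\log^4(AT))$. It therefore suffices to prove the bound $2\varepsilon_0T+O(\Gamma\sqrt{T\tau\log A})$. This is trivial if $\tau>T$, so assume $\tau\le T$. The remaining steps then contribute at most $\tau\le\sqrt{T\tau}$. We follow the regret decomposition of Abbasi-Yadkori et al. (2019a).

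*Ideal samples.* By B1, the conditional law of each triple given the past is within total variation $2T^{-3}$ of the law in Section 5.1. Thus the whole sequence of triples is within $T^{-2}$ of an ideal process, in which every triple has exactly that conditional law. The policies are functions of the triples.

*Pseudo-regret.* In the ideal process, let $\widehat Q_i=\psi^\top\widehat w_i$. Averaging the Bellman equation under $\nu^*$ gives

$$\lambda_{\pi_i}-\lambda_{\pi^*}=\sum_x\mu^*(x)\big(Q_{\pi_i}(x,\pi_i)-Q_{\pi_i}(x,\pi^*)\big).$$

Replacing $Q_{\pi_i}$ by $\widetilde Q_{\pi_i}$ costs at most $2\varepsilon_0$. By Lemma 5.1, replacing $\widetilde Q_{\pi_i}$ by $\widehat Q_i$ costs at most $2W/T$ in expectation.

For arbitrary real losses, exponential weights satisfies the following bound in each state (Cesa-Bianchi & Lugosi, 2006, proof of Theorem 2.2):

$$\sum_{i=1}^E\big(\widehat Q_i(x,\pi_i)-\widehat Q_i(x,\pi^*)\big)\le\frac{\log A}\eta+\frac\eta2\sum_{i=1}^E\max_a\widehat Q_i(x,a)^2.$$

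Lemma 5.1 gives $\mathbf E\max_a\widehat Q_i(x,a)^2\le A^{2/p}\Gamma^2\le e\Gamma^2$. Therefore

$$\tau\,\mathbf E\sum_{i=1}^E(\lambda_{\pi_i}-\lambda_{\pi^*})\le2\varepsilon_0T+2W+3\Gamma\sqrt{T\tau\log A}.$$

The random variable on the left lies in $[-T,T]$, so passing to the real process adds at most $2/T$.

*Policy changes.* As in Even-Dar et al. (2009) and Lazić et al. (2021), we use the slow movement of the policies. In the real process, the Bellman equation gives

$$\mathbf E\sum_{t\text{ in phase }i}\big(c(x_t,a_t)-\lambda_{\pi_i}\big)=\mathbf E\big[V_{\pi_i}(x_{(i-1)\tau+1})-V_{\pi_i}(x_{i\tau+1})\big].$$

Shift each $V_{\pi_i}$ so that it vanishes at one fixed state, and sum over $i$. By Lemma A.1, the sum is at most $16\kappa+40\kappa^2\sum_{i<E}\mathbf E\Delta_i$, where

$$\Delta_i=\max_x\|\pi_{i+1}(\cdot|x)-\pi_i(\cdot|x)\|_1\le\min\{2,\ 2\eta\|\widehat w_i\|\}.$$

Taking traces in B2 gives $d\le1/\sigma$. Hence $\mathbf E\|\widehat w_i\|\le\Gamma/\sqrt\sigma$ in the ideal process. In the real process, it follows that

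$$\sum_{i<E}\mathbf E\Delta_i\le2\sqrt{E\log(A)/\sigma}+2E/T^2.$$

Since $E\le T\sigma/\kappa^2$, the policy changes contribute $O(\kappa\sqrt{T\log A})$.

Finally, the expected cost of the reference trajectory differs from $T\lambda_{\pi^*}$ by at most $\operatorname{osc}V_{\pi^*}\le8\kappa$. Adding these terms proves the theorem. □

Combining Theorems 4.1 and 5.2 with the trivial bound $\mathfrak R_T\le T$ gives the main result.

**Corollary 5.3.** *Assume (2) with $L=\lceil\log_2(\kappa T/\sigma)\rceil$. Consider two-action problems of any feature dimension that satisfy B1–B3 with $\varepsilon_0=0$. For $W=\kappa$, their minimax expected regret is $\widetilde\Theta(\min\{T,\kappa^2\sqrt{T/\sigma}\})$. For $\sqrt\kappa\le W\le\kappa$ and $T\ge\kappa^4/\sigma$, it is $\widetilde\Theta(\kappa W\sqrt{T/\sigma})$. The hidden factors are fixed powers of $L$.*

## 6. Discussion and future work

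**Linear value functions.** The assumptions of POLITEX are often summarized as mixing, excitation and linear value functions. Our results show that its actual approximation condition defines a harder problem. Take $W=\kappa$, $T=\kappa^5$ and $1/\sigma$ polylogarithmic. Theorem 4.1 then gives $\widetilde\Omega(\kappa^2\sqrt T)$, whereas Wei et al. (2021) attain $\widetilde O(\kappa^{3/2}\sqrt T)$ under linearity. Our instances are misspecified away from the states of $\pi^*$, so they give no lower bound for the fully linear case.

**Contributions and future work.** We have identified the joint dependence on $T$, $\kappa$ and $\sigma$ up to logarithmic factors, and shown that the POLITEX update attains it. Three questions remain. The first is whether excitation is still necessary when the projected solutions of all stationary policies are accurate, rather than only those of Boltzmann policies. The second is the optimal rate under the uncentered condition A4 without a bound on $\alpha$, where our lower bound applies but our upper bound does not. The third is a high-probability version of Theorem 5.2.

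## A. Consequences of uniform mixing

*Proof of Lemma 2.1.* The identity follows from stationarity. For the first inequality, drop the subscript $\pi$ and work on the support of $\nu$.

Apply B1 to a distribution $\nu'$ obtained from $\nu$ by moving a small mass between two support points. This shows that the corresponding rows of $H$ are within $2e^{-1/\kappa}$ in $\ell_1$. Hence $\operatorname{osc}Hf\le e^{-1/\kappa}\operatorname{osc}f$.

The adjoint $H^*$ in $L^2(\nu)$ is a Markov kernel, so it does not increase oscillation. Every eigenvalue of $H^*H$ on mean-zero functions is therefore at most $e^{-1/\kappa}$. It follows that

$$\langle f,(I-H)f\rangle_\nu\ge(1-e^{-1/(2\kappa)})\operatorname{Var}_\nu f\ge\frac{\operatorname{Var}_\nu f}{3\kappa}.$$

Take $f=u^\top\psi$ and apply B2. □

**The contraction factor of LSPE.** Let $\Pi$ be the $L^2(\nu)$ projection onto the span of the features, and let $t\in(0,1)$ be the damping factor. The constant $\alpha$ of Abbasi-Yadkori et al. (2019a) bounds the norm of $F=\Pi((1-t)I+tH)$ on this span, uniformly over policies. For $f=u^\top\psi$, expanding the square gives

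$$\|Ff\|_\nu^2\le\|f\|_\nu^2-2t(1-t)\mathcal E(u).$$

Since $\|f\|_\nu\le\|u\|$, B1 and B2 allow $\alpha^2=1-2t(1-t)\sigma/(3\kappa)$. Conversely, $\langle f,Ff\rangle_\nu=\|f\|_\nu^2-t\mathcal E(u)\le\alpha\|f\|_\nu^2$ and $\mathcal E(u)\le2\operatorname{Var}_\nu f$. Together these give $\operatorname{Var}_\nu f\ge(1-\alpha)\|f\|_\nu^2/2$.

**Lemma A.1.** *Under B1, $\|Q_\pi\|_\infty\le4\kappa$. If $\Delta=\max_x\|\pi'(\cdot|x)-\pi(\cdot|x)\|_1$, then $\operatorname{osc}(V_{\pi'}-V_\pi)\le40\kappa^2\Delta$.*

*Proof.* For any $f$, B1 gives

$$\sum_{t\ge0}\|H_\pi^tf-(\nu_\pi^\top f)\mathbf 1\|_\infty\le2\|f\|_\infty\sum_{t\ge0}e^{-t/\kappa}\le4\kappa\|f\|_\infty.$$

The first claim follows by taking $f=c$. The function $Q_{\pi'}-Q_\pi$ solves the Bellman equation of $\pi'$ with cost $f=(H_{\pi'}-H_\pi)Q_\pi$, and $\|f\|_\infty\le4\kappa\Delta$. Its oscillation is therefore at most $32\kappa^2\Delta$. Passing from $Q$ to $V$ adds at most $8\kappa\Delta$. □

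## B. Proof of Lemma 4.2

Every state-action pair moves to the hub with probability at least $1/\kappa$, because $\kappa\ge2N$. The rows of $H_\pi$ therefore share a component of mass $1/\kappa$. This gives B1, since $1-1/\kappa\le e^{-1/\kappa}$.

For B2, fix any stationary policy and a unit vector $(u,u_0)$. Let

$$f=u^\top\phi+\frac{u_0g}{2\kappa},\qquad S=\operatorname{Var}_{\nu_\pi}f,\qquad\varrho=\frac{\rho\iota\kappa}{\bar\ell}\ge\frac{\iota\kappa}{80n}.$$

The stationary mass of a set is its expected number of visits per cycle, divided by $\bar\ell$. Thus $\varrho$ is the mass of the long closing stages entered from slot $N+1$.

*The coordinate $u_0$.* Put $h=u_0g/(2\kappa)-\nu_\pi^\top f$. This is an affine function of $\ell\in[0,\kappa]$. Let $h_0$ and $h_1$ be its values at $\ell=0$ and $\ell=\kappa$.

The hub has mass $1/\bar\ell\ge\varrho$ by (3). The blank long closing stages have mass $(\beta-\beta^{N+1})\iota\kappa/(2\bar\ell)\ge\varrho$. Both sets have $\phi=0$, so $h_0^2+h_1^2\le S/\varrho$. Since $h_1-h_0=u_0/2$, we obtain

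$$u_0^2\le8S/\varrho,\qquad h^2\le S/\varrho\ \text{ everywhere}.$$

*The other coordinates.* Let $o$ be the probability of opening the lock, given that slot $n$ is reached. The coins are tossed after the lock actions and are independent of them.

Suppose that $o\le1/2$. Then the active long closing stages have mass at least $\varrho/2$. On this set $g$ is constant, and $k$ and $\vartheta$ are independent and uniform. The conditional variance of $f$ is therefore at least $\|u\|^2/(4n)$. Hence $\|u\|^2\le8nS/\varrho$.

Suppose instead that $o>1/2$. Then calibration has mass at least $\varrho/2$, and the same argument gives

$$u_\star^2+\sum_ju_{j,-z_j}^2\le2(n+1)S/\varrho.$$

For each $j$, the pairs in which slot $j$ is live and the action is $z_j$ have mass at least $\beta^no/\bar\ell\ge\varrho$. On these pairs, $f-\nu_\pi^\top f=u_{j,z_j}+h$. Hence $\sum_j(u_{j,z_j}+h)^2\le S/\varrho$, which gives $\sum_ju_{j,z_j}^2\le2(n+1)S/\varrho$. Again $\|u\|^2\le8nS/\varrho$.

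In both cases $1=\|u\|^2+u_0^2\le16nS/\varrho$. The variance of $(u,u_0)^\top\psi$ is therefore

$$\frac S4\ge\frac{\iota\kappa}{5120\,n^2}\ge\sigma,$$

by (3) and $n\le L^2$. □

## C. Proof of Lemma 4.3

Fix $\theta$. The two actions have the same feature difference at live slot $j$ and at both question slots of position $j$. So $\pi_\theta$ plays $z_j$ with the same probability $p_j$ at all of them.

We may therefore generate a cycle by drawing all the $a_j,y_j,y'_j$ and the coins in advance, independently of one another and of the timing. Slot $t$ is reached with probability $\beta^t$. A closing stage is entered from slot $N+1$ with probability $\rho$. Let $\mathcal F$ be the event $(a_1,\dots,a_n)\ne z$. Let $\mathcal A_j$ be the event, determined by $y$ and the coins, that a test would ask position $j$.

Define

$$v_j=-D\beta^{n-j}\prod_{t>j}p_t,\qquad w_{j,a}=\mathbb I\{a=z_j\}v_j,\qquad w_\star=B,\qquad U=w^\top\phi.$$

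Then $v_j=\beta p_{j+1}v_{j+1}$ for $j<n$. The expected sum of $r$ over a cycle is $\bar v=\beta p_1v_1$, so $\lambda_{\pi_\theta}=\frac12+\bar v/\bar\ell$. Our candidate for the projected solution is

$$\overline Q=U-(\bar v/\bar\ell)\,g.$$

Its weight vector is $(2w,-4\kappa\bar v/\bar\ell)$, which has norm at most $W/4+2D\sqrt n+4\kappa D/\bar\ell\le W$. We show that $\overline Q$ is exact on the states of $\pi^*$ and that it solves (1). Uniqueness, from Lemmas 2.1 and 4.2, then completes the proof.

### C.1. The true value function

Let $R(x,a)$ be the expected sum of $r$ until the hub is reached, with $R=0$ at the hub. Away from the hub, $R=r+HR$ and $\ell=1+H\ell$. At the hub, $HR=\bar v$ and $H\ell=\bar\ell-1$. Thus $R-(\bar v/\bar\ell)\ell$ solves the Bellman equation.

Each lock slot contributes $\bar v$ to the expected sum of $R$ over a cycle. At later slots $R=0$, and in closing stages it has mean zero. So $\nu_{\pi_\theta}^\top R=n\bar v/\bar\ell$, and normalizing gives

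$$Q_{\pi_\theta}=R-(\bar v/\bar\ell)\,g.$$

It remains to compare $R$ and $U$ at the states visited by $\pi^*$. At lock slot $j$ after correct actions, both equal $w_{j,a}$. In calibration, both equal $sw_k$. At every other such state, both are zero. Hence $\overline Q=Q_{\pi_\theta}$ at these states, for both actions.

### C.2. Reduction to sums over a cycle

Let $\delta=r+U'-U$, where a prime on $U$ or $\ell$ denotes the next step. The residual of $\overline Q$ in (1) is

$$\delta-(\bar v/\bar\ell)(1+\ell'-\ell).$$

Away from the hub, the second term has conditional mean zero. At the hub, $\delta$ has conditional mean $\bar v$ and $1+\ell'-\ell$ has conditional mean $\bar\ell$, so the residual has mean zero. It therefore suffices to prove

$$\mathbf E\sum g\,\delta=0\qquad\text{and}\qquad J_k:=\mathbf E\sum\phi_k\,\delta=0\quad\text{for all }k\in\mathcal K\cup\{\star\},$$

where the sums run over the steps of one cycle outside the hub.

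### C.3. The equation for $g$

Split the cycle into the lock slots, the later slots and the closing stage. The function $g$ is constant on the first part. It is constant on each of the other two once we condition on whether the cycle is long.

On each part, $\sum\delta$ equals the sum of $r$, plus the value of $U$ just after the part, minus its value at the start. For the lock slots, the sum of $r$ and the initial value of $U$ both have conditional mean $p_1v_1$, and the next state is blank. For the other two parts, all three terms have mean zero, since every nonblank closing stage starts with a fair sign or a uniform angle. Thus $\mathbf E\sum g\,\delta=0$.

### C.4. The equations for $\phi$

Fix $k=(j,a)$. We add up the contributions to $J_k$.

*Lock slots.* Only live slot $j$ with action $a$ contributes.

- If $j<L$, the next slot is always live. The conditional mean of $\delta$ is $v_j-w_k=\mathbb I\{a\ne z_j\}v_j$.
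- If $j=L$, the mean is zero when the first block is correct, and $-w_k$ otherwise.
- If $j>L$, the mean is zero for both actions. For $j=n$ this uses $v_n=-D$.

The contribution is therefore

$$\beta^j\,\mathbf E[\chi_k]\,v_j.\tag{7}$$

*Question slots.* An answer $y$ at position $j$ gives $\phi_k=ya/2$ and $U=yz_jv_j/2$. The next state is blank, so $\phi_k\delta=-az_jv_j/4$. The two question slots together contribute

$$-b_jaz_jv_j\,\mathbf P(\mathcal F\cap\mathcal A_j).\tag{8}$$

*Closing stages.* In calibration, $\delta$ has conditional mean $U/\kappa+\gamma U-U=0$. So calibration contributes to no equation.

An active short stage with index $k$ contributes

$$s\sqrt\zeta\,\big(sY_k/\sqrt\zeta-s\sqrt\zeta\,w_k\big)=Y_k-\zeta w_k.$$

An active long stage lasts $\kappa$ steps on average. At every step, the angle is uniform and independent of $s,s'$. We have $\mathbf E\cos^2\vartheta=\mathbf E\sin^2\vartheta=1/2$ and $\mathbf E\sin\vartheta\cos\vartheta=0$. Given the record and the index $k$, the stage therefore contributes

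$$\frac\kappa2\big(\gamma w_k\cos\omega+\gamma B\,\mathbf E[s]\sin\omega-w_k\big)=Y_k-\zeta w_k$$

to $J_k$. Its contribution to $J_\star$ is

$$\frac\kappa2\Big(\frac{2\zeta B}\kappa+\frac{\mathbf E[s']}4-\gamma w_k\mathbf E[s]\sin\omega+\gamma B\cos\omega-B\Big)=\frac{Y_k(G'_k-w_k)}B.\tag{9}$$

The variable $G'_k$ has mean $w_k$. It depends only on $y'$, so it is independent of $Y_k$, $\mathcal F$ and the coins. Thus (9) has mean zero, and $J_\star=0$.

Short and long stages contribute the same expression to $J_k$. The total from closing stages is thus

$$\frac\rho{2n}\,\mathbf E\big[\mathbb I\{\mathcal F\cap\mathcal A_j\}(Y_k-\zeta w_k)\big].\tag{10}$$

To evaluate it, we claim that

$$\mathbf E[G_j\mid\mathcal A_j,a_1,\dots,a_n]=v_j.$$

The event $\mathcal A_j$ depends only on the answers and coins of earlier blocks. Condition also on $y_1,\dots,y_j$, which determines $q_j$. All later answers are correct with probability $\prod_{t>j}p_t$. Given that they are, all blocks are asked with probability $q_j$. Indeed, this is certain if $q_j=1$, and otherwise it requires exactly that the coin of the block of $j$ equals one. This proves the claim.

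The variable $\chi_k$ depends only on the lock actions. It vanishes unless $\mathcal F$ holds and $j$ lies in the first block, which is always asked. Substituting (4) into (10) therefore gives

$$b_jaz_jv_j\,\mathbf P(\mathcal F\cap\mathcal A_j)-\beta^j\,\mathbf E[\chi_k]\,v_j.$$

This cancels (7) and (8). Hence $J_k=0$. □

## D. Proof of Lemma 5.1

Here $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. We use the following form of the Burkholder–Rosenthal inequality.

**Theorem D.1** (Pinelis, 1994, Theorem 4.1). *There is a universal constant $C_0\ge1$ such that, for real martingale differences $X_i$ and all $p\ge2$,*

$$\Big\|\sum_iX_i\Big\|_p\le C_0\,p\,\Big(\Big\|\sum_i\mathbf E_{i-1}X_i^2\Big\|_{p/2}^{1/2}+\big\|\max_i|X_i|\big\|_p\Big).$$

Write $M=M_\pi$. By Jensen's inequality,

$$\|M^\top u\|^2=\big\|\mathbf E[\psi'(\psi'-\psi)^\top u]\big\|^2\le2\mathcal E(u).$$

Since $\eta'\le1/2$, it follows that

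$$\|(I-\eta'M^\top)u\|^2\le\|u\|^2-\eta'\mathcal E(u).\tag{11}$$

*Bias.* Taking expectations in (6) gives $\mathbf Ew_k-\widetilde w_\pi=-(I-\eta'M)^k\widetilde w_\pi$. By (11) and Lemma 2.1, its norm is at most $W\exp(-k\eta'\sigma/(6\kappa))$. This proves the first claim, and also shows that $\|\mathbf Ew_k\|\le2W$.

*Moments.* Define

$$\Gamma_*=\max_{k\le K}\ \sup_{\|v\|\le1}\|v^\top w_k\|_p,$$

which is finite because the iterates take finitely many values. Let $\Xi_i$ be the bracket in (6) at step $i$, minus its conditional mean. Fix $k$ and $\|v\|\le1$, and put $u_i=(I-\eta'M^\top)^{k-i}v$. Then

$$v^\top(w_k-\mathbf Ew_k)=\sum_{i=1}^kX_i,\qquad X_i=\eta'u_i^\top\Xi_i.$$

By (11), $\|u_i\|\le1$. Telescoping (11) also gives $\eta'\sum_i\mathcal E(u_i)\le1$.

The conditional variances satisfy

$$\mathbf E_{i-1}(u_i^\top\Xi_i)^2\le4\operatorname{Var}(u_i^\top\psi)+2\,\mathbf E_{i-1}\big[(u_i^\top(\psi'_i-\psi_i))^2(\psi_i'^\top w_{i-1})^2\big].$$

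The first term is at most $12\kappa\mathcal E(u_i)$ by Lemma 2.1. The new triple is independent of $w_{i-1}$, so Minkowski's inequality bounds the $L^{p/2}$ norm of the second term by $4\mathcal E(u_i)\Gamma_*^2$. Consequently,

$$\Big\|\sum_i\mathbf E_{i-1}X_i^2\Big\|_{p/2}^{1/2}\le\sqrt{\eta'(12\kappa+4\Gamma_*^2)}\le4\sqrt{\eta'}\,(\sqrt\kappa+\Gamma_*).$$

We also have $\|X_i\|_p\le4\eta'(1+\Gamma_*)$. Since $K^{1/p}\le e$, this gives $\|\max_i|X_i|\|_p\le4e\eta'(1+\Gamma_*)$.

Applying Theorem D.1 and maximizing over $k$ and $v$ yields

$$\Gamma_*\le2W+15C_0p\sqrt{\eta'}\,(\sqrt\kappa+\Gamma_*)=2W+\tfrac12(\sqrt\kappa+\Gamma_*).$$

Hence $\Gamma_*\le4W+\sqrt\kappa=\Gamma$. □
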